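# Rate-Distortion Theory in Coding for Machines with an Encoder of Limited Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding for machines is needed because edge devices cannot hold the models that analyse their data. Yet its known rate-distortion bounds are attained by encoders that run the entire model. We determine the high-resolution trade-off between encoder size, rate and task distortion for every piecewise-analytic task model and almost every value of its parameters. The class includes convolutional, residual and attention networks with ReLU or smooth activations, and the converse holds for arbitrary encoders. An optimal codec stores a coarse copy of the parameters and transmits derivatives of the task output with respect to them. The trade-off is always convex and piecewise linear. It identifies the smallest encoder that reaches the unconstrained rate, and the layer beyond which deeper distillation brings no gain. We evaluate it exactly for pooled convolution and attention pooling, where the optimal rate does not grow with the image. For pooled convolution, splitting the model loses an unbounded factor.

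**Index Terms.** Rate-Distortion Theory, Coding for Machines, Split Computing, Encoder Size, Communication Complexity.

## 1 Introduction

A camera or a wearable device rarely has room for the network that will analyse its data. It therefore compresses each input and leaves most of the inference to a server. *Coding for machines* (CfM) designs this compression for the network rather than for a viewer. Three approaches are in use. *Full-input coding* reconstructs the input, *model splitting* runs a frontend on the device and encodes its features, and *direct coding* encodes the input but decodes features.

Harell *et al.* [1] proved that, under mild conditions, the three approaches have the same rate-distortion function, whatever the cut point. Their optimal encoder evaluates the whole model and compresses the answer. This is exactly what the device cannot do, and in their experiments with light encoders the cut point does matter.

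Practical codecs are one to three orders of magnitude away from such bounds [2], a gap that Enttsel and Corlay [3] attribute mainly to limits on model size. The SC2 benchmark [4] accordingly reports three quantities: encoder size in bits, rate, and task distortion. We know of no published characterisation of this three-way trade-off for general nonlinear models.

We give one at high resolution. Our main contributions are:

- We prove an exact formula for the least rate available to an encoder of a given size, for every piecewise-analytic task model. The converse covers any way of building the encoder, including pruning, quantisation and distillation.
- We introduce *Taylor codecs*, which attain the formula and contain ordinary splits as a special case. The optimal trade-off is convex, although storage cannot be time-shared.
- We determine when an encoder is large enough to reach the bound of [1], and when a deeper distillation point helps.
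- We solve two standard layers in closed form, and show that splitting can lose an unbounded factor.

Section 2 gives the background, formulation and main theorem. Section 3 derives design considerations, Section 4 treats the two layers, and Section 5 concludes. Results are stated in the main text and proved in Appendix A. Logarithms are to base two, $\nabla$ is the gradient with respect to the input, and $t_+=\max(t,0)$.

## 2 Rate-Distortion Theory for Encoders of Limited Size

### 2.1 Introduction

Previous work on CfM has accounted for limited resources in several ways. Partitioning methods choose the best cut of a given network [5], but do not bound other encoders. Model-aware bounds [3] fix the output of a deployed model and leave its compression unconstrained. De Andrade *et al.* [6] study the effect of a restricted entropy model.

Our problem can also be read as a two-message protocol, in which the owner of the parameters speaks first and the owner of the input replies. Kaspi [7] treated interactive coding of memoryless sources, where both parties receive fresh data at every instant. Here one parameter vector serves all inputs. Abelson [8] bounded the number of smooth real messages needed to compute a function by the rank of its mixed Hessian. Our messages are arbitrary and counted in bits, and the exact trade-off involves derivatives of higher order.

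The proofs adapt several ideas from elsewhere. Transmitting Taylor coefficients recalls multipole methods [9], and cells generated by weighted vector fields come from [10]. Relating the measure of a set to determinants through bounded multiplicity is the method of Gressman's nonconcentration inequalities [11]. Improving a filtration until its graded object is semistable follows Simpson [12], and our uniqueness and descent step follows Kempf [13].

### 2.2 Traditional Rate-Distortion Theory

An *encoder* is a conditional distribution $q$ of a message $M$ given the input $X$. As in [1], its rate is $I(X;M)$. For a target $g(X)$, the least mean squared error attainable by a decoder is

$$\|g\|_q^2=\mathbb E\,\big|g(X)-\mathbb E[g(X)\mid M]\big|^2 .$$

The rate-distortion function minimises $I(X;M)$ subject to $\|g\|_q^2\le D$. We write $D=4^{-B}$, so that $B$ is the number of accurate bits in the output, and study the rate divided by $B$ as the integer $B$ grows.

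### 2.3 Problem Formulation

The input $X$ has a density on $[0,1]^n$. The task is $T=f(w,X)\in\mathbb R^m$, with parameters $w\in\mathbb R^P$. We assume that $f$ is locally Lipschitz and *piecewise analytic*. This means that there are disjoint open sets $U_1,\dots,U_H$, covering almost all of $\mathbb R^P\times\mathbb R^n$, and real-analytic *branches* $f^h:\mathbb R^P\times\mathbb R^n\to\mathbb R^m$, with $f=f^h$ on $U_h$. Put

$$p_h(w)=\Pr[(w,X)\in U_h].$$

Affine layers, skip connections, softmax, GELU and layer normalisation with a positive stabiliser are analytic. ReLU and max-pooling produce one branch per activation pattern. Parameters may be shared in any way.

A *device* $\mathcal E$ is any map from finite binary strings to encoders. It may depend on the architecture and the source distribution, but it is fixed before $w$ is chosen. The string loaded onto it may depend on $w$ arbitrarily, and its length is the *encoder size*. The server knows $w$. We define

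$$R_{\mathcal E}(D,S;w)=\inf\big\{I(X;M):\ q=\mathcal E(a),\ |a|\le S,\ \|f(w,\cdot)\|_q^2\le D\big\}.\tag{1}$$

We take $S=sB$, so $s$ measures size in units of one fully accurate number.

Lower bounds on (1) also cover block codes. If $M$ describes $L$ independent inputs and $J$ is a uniform index, then $(M,J)$ describes $X_J$ with the same average distortion and at most $1/L$ of the mutual information.

### 2.4 Taylor Codecs

Suppose that the device knows $w$ to $\lambda B$ bits in some direction. The $k$-th derivative of $f$ in that direction then affects the output on the scale $2^{-k\lambda B}$. The server can correct the device's error if it receives this derivative with $(1-k\lambda)_+B$ bits. Derivatives that are functions of quantities already sent cost nothing further.

To make this precise, let $\mathbb F$ be the field of quotients of real-analytic functions of $w$. A *frame* $Z=(Z_1,\dots,Z_P)$ is a basis of the vector fields on parameter space with coefficients in $\mathbb F$. A *design* is a frame together with *precisions* $\lambda\in[0,\infty)^P$. Its size is $|\lambda|=\sum_i\lambda_i$.

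A *word* $\omega=(i_1,\dots,i_k;j)$ of length $k\ge0$ determines a function and a *grade*:

$$Z_\omega f=Z_{i_1}\cdots Z_{i_k}f_j,\qquad \lambda(\omega)=\lambda_{i_1}+\dots+\lambda_{i_k}.$$

A set $\mathcal I$ of words is *independent* for branch $h$ if the gradients $\nabla Z_\omega f^h$, $\omega\in\mathcal I$, are linearly independent at almost every $(w,x)$. Define

$$r_h(Z,\lambda)=\max_{\mathcal I\text{ independent for }h}\ \sum_{\omega\in\mathcal I}\big(1-\lambda(\omega)\big),\tag{2}$$

$$\rho(s;w)=\min_{(Z,\lambda):\,|\lambda|\le s}\ \sum_h p_h(w)\,r_h(Z,\lambda).\tag{3}$$

The sum in (3) is the *rate of the design*. Our main result is that no other kind of codec does better.

**Theorem 1.** *Let $f$ be locally Lipschitz and piecewise analytic.*

*(a) For every device, almost every $w$, and every $s\ge0$,*

$$\liminf_{B\to\infty}\frac{R_{\mathcal E}(4^{-B},sB;w)}{B}\ \ge\ \rho(s;w).$$

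*(b) There is a device with deterministic encoders such that, for almost every $w$ and every $s>0$, this ratio converges to $\rho(s;w)$.*

*(c) The function $\rho(\cdot\,;w)$ is non-increasing, convex and piecewise linear, with finitely many pieces. If $f$ is analytic, it has rational corners and depends neither on $w$ nor on the source density.*

#### 2.4.1 Example of a Linear Layer

Let $f=Wx$ with $m\le n$ outputs. Then

$$\rho(s)=\max\{m,\ n-s/m\}.\tag{4}$$

One corner sends the input, and the other stores the $m(n-m)$ numbers that specify the row space of $W$. Between them, every $m$ stored bits save one transmitted bit per input.

## 3 Design Considerations

### 3.1 The Encoder Size

Let $\mathcal J^h$ be the span of the gradients $\nabla f^h_j$ over the quotients of analytic functions of $(w,x)$. Put $k(w)=\mathbb E\operatorname{rank}\nabla f(w,X)$, which is the rate per bit of accuracy when the encoder is unconstrained. Vector fields act on gradients entrywise.

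**Corollary 1.1.** *For almost every $w$ we have $\rho(s;w)\ge k(w)$, with equality exactly when*

$$s\ \ge\ P-\dim_{\mathbb F}\big\{Y:\ Y\mathcal J^h\subseteq\mathcal J^h\text{ whenever }p_h(w)>0\big\}.$$

The threshold counts the parameters that determine which input directions the model ignores. Below it, the bound of [1] is out of reach for every encoder. Smaller encoders nevertheless obey a bound that does not involve the input dimension.

**Corollary 1.2.** *For almost every $w$ and every $s>0$,*

$$\rho(s;w)\le m\sum_{k\ge0}\binom{P+k-1}{k}\Big(1-\frac{ks}{P}\Big)_+ .$$

### 3.2 The Cut Point

Full-input and direct coding remain equivalent. A decoder that draws $\widehat X$ from the posterior of $X$ has task distortion $2\|f(w,\cdot)\|_q^2$, and this factor does not affect $\rho$.

Call a design a *split* if all its precisions are $0$ or $1$. An ordinary cut gives such a design, with precision $1$ on the frontend parameters and $0$ on the others. Its words of grade zero are functions of the features at the cut, so its rate is at most their number. Splits in our sense also allow any analytic reparametrisation of the model.

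By convexity, the whole chord between two splits is achievable. Time-sharing would not give this, since it would require the larger encoder to be stored. Section 4 shows that the optimum can lie far below all such chords.

### 3.3 The Distillation Point

The authors of [1] ask whether deeper distillation points are better, and hypothesise that the benefit ends at a bottleneck. Let $Y=g(w,X)$ be a layer preceding $T$. By this we mean that $g$ is a model with the same regions $U_h$, and that each $f^h$ is an analytic function of $(w,g^h)$.

With a locally Lipschitz backend, distortion $D$ at $Y$ guarantees distortion $O(D)$ at $T$. Thus $\rho_Y$, the function (3) for $g$, is the cost of securing the task through that layer.

**Corollary 1.3.** *For almost every $w$, $\rho_T(s;w)\le\rho_Y(s;w)$ for all $s$. The two curves coincide if and only if $\mathbb E\operatorname{rank}\nabla f=\mathbb E\operatorname{rank}\nabla g$.*

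In this sense deeper is never worse, for any encoder size. The bottleneck is the first layer at which the expected Jacobian rank reaches its final value. Distilling that layer matches optimisation at the task output at every size, and no earlier layer does.

## 4 Image Coding for Machines

Vision models apply the same parameters to many patches and then pool the results. Let the input consist of $N$ patches $x_1,\dots,x_N\in\mathbb R^d$, and fix an integer $K\ge0$.

**Theorem 2.** *(a) Pooled convolution. Let*

$$f_j=\sum_{t=1}^N\sigma(u_j\cdot x_t+b_j),\qquad j=1,\dots,c,$$

*where $\sigma$ is $\tanh$ or the logistic function, and $P=c(d+1)$. If $N\ge c\binom{d+K+1}{K}$ and $s\ge P/(K+1)$, then*

$$\rho(s)=c\sum_{k=0}^K\binom{d+k}{k}\Big(1-\frac{ks}{P}\Big)_+ .$$

*In contrast, every convex combination of splits with size $s<P$ has rate at least $(1-s/P)N$.*

*(b) Attention pooling. Let $f=\sum_t e^{w\cdot x_t}x_t\big/\sum_t e^{w\cdot x_t}$ with $w\in\mathbb R^d$. If $N\ge\binom{d+K+1}{d}$ and $s\ge d/(K+1)$, then*

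$$\rho(s)=\sum_{k=0}^K\binom{d+k}{k+1}\Big(1-\frac{ks}{d}\Big)_+ .$$

For example, take 64 channels on the $4\times4$ patches of a $1024\times1024$ colour image, and store half of the parameter bits. The optimal rate is $1632$ per bit of accuracy. The chord between sending the image and sending the pooled output exceeds $1.5$ million, and no combination of splits goes below $32768$.

The optimal encoder in this example sends the pooled output and its parameter gradient. In part (b), it sends cumulants of the patches under a coarsely stored query.

## 5 Summary and Conclusion

We have determined the high-resolution limit of coding for machines with an encoder of limited size. For every piecewise-analytic model, it is a convex polygon attained by Taylor codecs. The equivalence of full-input and direct coding survives the size constraint. Splitting at a layer can be far from optimal, and deeper distillation helps exactly as long as the Jacobian rank falls.

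The result concerns the leading term as $D\to0$, for sources with a density and for almost every parameter vector. It does not give the limit at a fixed practical distortion, and it constrains storage rather than running time. Evaluating (3) for a large architecture may also be difficult, although it is now a question about ranks of derivatives rather than about all possible codes.

## Appendix A: Theorem Proofs

Gradients are row vectors, $\epsilon=2^{-B}$, and $|G|$ is the Lebesgue measure of a set $G$. The constant $C$ may change from line to line, but never depends on $B$ or on the encoder. Let $\mathbb K$ be the field of quotients of analytic functions of $(w,x)$. Independence of words is linear independence of their gradients over $\mathbb K$.

### A.1 Designs and Theorem 1(c)

Fix a branch and omit its index. Let $\mathcal C_\tau$ be the $\mathbb K$-span of the gradients of all words of grade at most $\tau$. Call an independent set *optimal* if it attains (2).

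**Lemma 1.** *(i) We have $r(Z,\lambda)=\int_0^1\dim\mathcal C_\tau\,d\tau$. An independent set is optimal exactly when all its grades are at most $1$ and, for every $\tau<1$, its words of grade at most $\tau$ give a basis of $\mathcal C_\tau$. Some optimal set contains only words of length less than $n$.*

*(ii) The spaces $\mathcal C_\tau$ depend on the design only through the filtration $t\mapsto\operatorname{span}_{\mathbb F}\{Z_i:\lambda_i\le t\}$. They depend on the branch only through $\mathcal J$, and increase with it.*

*Proof.* For an independent set,

$$\sum_{\omega\in\mathcal I}(1-\lambda(\omega))\le\int_0^1\#\{\omega\in\mathcal I:\lambda(\omega)\le\tau\}\,d\tau\le\int_0^1\dim\mathcal C_\tau\,d\tau,$$

with equality exactly under the stated conditions.

Well-order the words by grade, then length, then lexicographically. Select each word of grade below $1$ whose gradient is outside the span of the earlier gradients. The selected set meets the conditions.

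If the gradient of $\omega$ is a combination of earlier ones, applying $Z_i$ shows the same for the word obtained by prefixing $i$. Hence deleting the first letter of a selected word gives a selected word. At most $n$ words are selected, so all have length less than $n$. This proves (i).

Part (ii) follows from the Leibniz rule, because differentiating a coefficient only removes a letter from a word and cannot increase its grade. ∎

*Proof of Theorem 1(c).* By Lemma 1(i), each $r_h(Z,\cdot)$ is a maximum of affine functions with integer coefficients, drawn from a fixed finite list. So only finitely many tuples $(r_h(Z,\cdot))_h$ occur. Fix a finite set $\mathcal Z$ of frames realising all of them.

Then (3) is the minimum of finitely many linear programmes. It is attained, non-increasing, continuous and piecewise linear. For analytic $f$ its data are integers that depend neither on $w$ nor on the source.

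Any two filtrations of a finite-dimensional vector space have a common adapted basis. By Lemma 1(ii), any two designs may therefore be written with the same frame. For a fixed frame, the size is linear and the rate is convex in $\lambda$. Hence $\rho$ is convex. ∎

**Regular parameters.** Let $\mathbb F_0\subset\mathbb F$ be the countable field generated by the Taylor coefficients at $x=0$ of all $\nabla Z_\omega f^h$ with $Z\in\mathcal Z$. Call $w_0$ *regular* if:

- $\sum_hp_h(w_0)=1$;
- every $Z\in\mathcal Z$ is analytic and invertible near $w_0$;
- evaluation at $w_0$ embeds $\mathbb F_0$ in $\mathbb R$.

A nonzero analytic function vanishes on a null set, so almost every point is regular. At a regular point, an independent set for $Z\in\mathcal Z$ has independent gradients for almost every $x$.

The functions $p_h$ are lower semicontinuous and sum to at most one, so they are continuous at a regular point. Given $\eta>0$, we always choose neighbourhoods of $w_0$ on which $\sum_h|p_h(w)-p_h(w_0)|\le\eta$. On them, $\rho$ differs from its value at $w_0$ by at most $n\eta$.

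### A.2 Achievability

Fix a regular $w_0$ and rational $s,\eta>0$. By continuity of $\rho$, there is a design with $Z\in\mathcal Z$, all $\lambda_i>0$, $|\lambda|<s$, and rate at most $\rho(s;w_0)+\eta$.

**The encoder with a given centre.** For each branch, take an optimal set of words with grades below $1$. Write their functions as $g_1,\dots,g_k$ and their grades as $\tau_1,\dots,\tau_k$.

For almost every $x_0$, the point $(w_0,x_0)$ lies in some $U_h$ and the corresponding $\nabla g_i$ are independent there. Nearby, the $g_i$ can be completed to coordinates in $x$. By Lemma 1(i), a word of grade $\tau<1$ depends only on the coordinates $g_i$ with $\tau_i\le\tau$, and on the parameters. Thus, on a neighbourhood $\Omega_0\times O\subset U_h$, every word of grade below $1$ satisfies

$$|Z_\omega f(\hat w,x)-Z_\omega f(\hat w,x')|\le C\sum_{\tau_i\le\lambda(\omega)}|g_i(\hat w,x)-g_i(\hat w,x')|.\tag{5}$$

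Choose finitely many such sets $O$ whose union has probability at least $1-\eta$, and a common ball $\Omega_0$.

The encoder with centre $\hat w\in\Omega_0$ sends the index of the first $O$ containing $x$, and each $g_i(\hat w,x)$ quantised with step $\epsilon^{1-\tau_i}$. If there is no such $O$, it sends a flag and quantises $x$ with step $\epsilon$. Its entropy is at most

$$\big(\rho(s;w_0)+(n+1)\eta\big)B+C .$$

**The parameters it serves.** Let $\phi_{\hat w}(t)$ be the time-one flow of $\sum_it_iZ_i$ from $\hat w$. Say that $\hat w$ *serves* $w$ if $w=\phi_{\hat w}(t)$ for some $t$ with $|t_i|\le\epsilon^{\lambda_i}$ for all $i$.

Let $\Omega$ be a smaller ball around $w_0$, let $w\in\Omega$ be served by $\hat w$, and let $B$ be large. Choose $k_0$ with $k_0\min_i\lambda_i\ge1$. For $x$ in any chosen $O$, Taylor's theorem gives

$$f(w,x)=\sum_{k<k_0}\frac1{k!}\Big(\sum_it_iZ_i\Big)^kf(\hat w,x)+O(\epsilon).$$

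The coefficient of a word $\omega$ is at most $\epsilon^{\lambda(\omega)}$. By (5), two inputs with the same message have outputs within $C\epsilon$ of each other. For flagged inputs, the Lipschitz assumption gives the same conclusion. Hence $\|f(w,\cdot)\|_q\le C\epsilon$.

**The number of centres.** The centres serving $w$ are the points $\phi_w(-t)$. Since $Z$ is invertible, they have measure at least $\epsilon^{|\lambda|}/C$, uniformly for $w\in\Omega$.

Draw $\lceil B\epsilon^{-|\lambda|}\rceil$ centres uniformly from $\Omega_0$. The expected measure of unserved points of $\Omega$ is at most $Ce^{-B/C}$. For each $B$, fix a list meeting this bound. By Borel–Cantelli, almost every $w\in\Omega$ is served for all large $B$.

Specifying $B$ and a centre takes $|\lambda|B+O(\log B)$ bits. Running the construction at $B+\lceil\log B\rceil$ removes the constant in the distortion. For almost every $w\in\Omega$, the upper limit of the normalised rate at size $sB$ is therefore at most $\rho(s;w)+(2n+1)\eta$.

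For each rational pair $(s,\eta)$, countably many such balls cover the regular points. One device implements all these constructions by first reading an index. Monotonicity and continuity extend the bound to all $s>0$. Together with part (a), proved next, this gives Theorem 1(b). ∎

### A.3 Stability of an Optimal Design

Fix a regular $w_0$ and $\mu,\eta>0$, and write $p_h=p_h(w_0)$. Put

$$\kappa=\min_{s\ge0}\big(\rho(s;w_0)+\mu s\big)\in[0,n].$$

Among designs with all $\lambda_i\ge\eta$, let $(Z,\lambda)$ minimise $\sum_hp_hr_h+\mu|\lambda|$, with $Z\in\mathcal Z$. Denote the minimum by $\kappa_\eta$, so that $\kappa_\eta\ge\kappa$.

Group the indices into blocks with equal $\lambda_i$. A *block matrix* is an invertible matrix $Q$ with $Q_{ik}=0$ whenever $\lambda_i\ne\lambda_k$. For a word $\omega=(i_1,\dots,i_\ell;j)$ and a given branch, put

$$v^Q_\omega=\sum_{k_1,\dots,k_\ell}Q_{i_1k_1}\cdots Q_{i_\ell k_\ell}\,\nabla Z_{k_1}\cdots Z_{k_\ell}f^h_j .$$

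For constant real $Q$, these are the word gradients of the frame $QZ$. Those of grade at most $\tau$ span $\mathcal C_\tau$.

Let $\mathcal S_h(Q)$ consist of the sets $\mathcal I$ such that $\sum_{\mathcal I}(1-\lambda(\omega))=r_h(Z,\lambda)$ and the vectors $v^Q_\omega(w_0,x)$, $\omega\in\mathcal I$, are independent for almost every $x$. By regularity and Lemma 1(i), this family is nonempty and finite. Define

$$\Phi(Q,\lambda')=\sum_hp_h\max_{\mathcal I\in\mathcal S_h(Q)}\sum_{\omega\in\mathcal I}\big(1-\lambda'(\omega)\big)+\mu|\lambda'|.$$

The next lemma turns optimality among frames into an inequality at the single point $w_0$.

**Lemma 2.** *For every real block matrix $Q$ and every $\lambda'\in[\eta,\infty)^P$, we have $\Phi(Q,\lambda')\ge\kappa_\eta$.*

*Proof.* Identify $\mathbb F_0$ with a subfield of $\mathbb C$ by evaluation at $w_0$, and regard the $v_\omega^Q$ as vectors of formal power series in $x$. Independence means that some minor is a nonzero series. Thus $\Phi$ is also defined for complex $Q$, and is unchanged when an automorphism of $\mathbb C$ fixing $\mathbb F_0$ is applied to $Q$.

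Put $\lambda^\delta=(1-\delta)\lambda+\delta\lambda'$. Let $r_h^Q(\delta)$ be the maximum (2) computed with the vectors $v^Q_\omega$ and the grades $\lambda^\delta(\omega)$. Only words of length at most $1/\eta$ matter, so this is a maximum of finitely many affine functions of $\delta$. For small $\delta>0$, a maximising set must also be maximising at $\delta=0$. Hence

$$\sum_hp_hr_h^Q(\delta)+\mu|\lambda^\delta|=(1-\delta)\kappa_\eta+\delta\,\Phi(Q,\lambda').\tag{6}$$

The rows of $Q$, with the values $\lambda'_i$, define a filtration of each block. By multilinearity and the integral formula of Lemma 1(i), the left side of (6) depends only on these filtrations. The same is therefore true of $\Phi$. Moreover, $\Phi(Q,\cdot)$ is convex, and only finitely many such functions occur.

Suppose that $\Phi<\kappa_\eta$ at some point with $\lambda'\in[\eta,\Lambda]^P$. Over complex $Q$ and this cube, first minimise $\Phi$, and then minimise $\sum_i(\lambda_i')^2$ among the minimisers.

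The resulting filtrations are unique. Indeed, two solutions can be written with the same $Q$ by taking common adapted bases. If their vectors $\lambda'$ differed, the midpoint would have no larger $\Phi$ and a smaller sum of squares.

Every subspace in these filtrations is consequently fixed by all automorphisms of $\mathbb C$ over $\mathbb F_0$. Its reduced row echelon form then has entries in $\mathbb F_0$. We may therefore choose $Q$ over $\mathbb F_0$.

Now view $Q$ as a matrix of functions of $w$, so that $Z'=QZ$ is a frame. By the Leibniz rule, $\nabla Z'_\omega f^h-v^Q_\omega$ is an $\mathbb F$-combination of vectors $v^Q_{\omega'}$ with $\lambda(\omega')\le\lambda(\omega)-\eta$. For small $\delta$ and words $\omega$ of length at most $1/\eta$, these also satisfy $\lambda^\delta(\omega')\le\lambda^\delta(\omega)$.

The integral formula now gives $r_h(Z',\lambda^\delta)\le r_h^Q(\delta)$. By (6), the design $(Z',\lambda^\delta)$ has objective below $\kappa_\eta$, although all its precisions are at least $\eta$. This is a contradiction. ∎

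### A.4 The Converse

We use one result from real-analytic geometry. Call a set *definable* if it is described by a first-order formula involving polynomial inequalities and analytic functions restricted to compact boxes. In a definable family of sets, the number of connected components is uniformly bounded [14].

**Lemma 3.** *Consider a definable family of $C^1$ maps $\Theta$ from open subsets of $\mathbb R^d$ to $\mathbb R^{d'}$. There is a constant $C$ such that, for every member and every coordinate cube $V$ of side $t$,*

$$\int_{\Theta^{-1}(V)}\det(D\Theta^{\mathsf T}D\Theta)^{1/2}\le Ct^d .$$

*Proof.* By Cauchy–Binet, the integrand is at most the sum of the absolute $d\times d$ minors of $D\Theta$. For each choice of $d$ output coordinates, preimages with nonzero Jacobian are isolated, so their number is uniformly bounded. Apply the area formula to each choice. ∎

The central estimate says that an encoder of low rate can serve only a small set of models.

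**Lemma 4.** *With $w_0,\mu,\eta,\kappa$ as in Section A.3 and $\eta<1/2$, there are a ball $\Omega$ around $w_0$ and a constant $C$ with the following property. For every $B\ge1$ and every encoder, if*

$$G=\{w\in\Omega:\|f(w,\cdot)\|_q\le\epsilon\}$$

*has positive measure, then*

$$I(X;M)+\mu\log\frac1{|G|}\ \ge\ (\kappa-c_0\eta)B-C,\qquad c_0=\mu P+(2H+3)n .$$

*Proof.* Use the design $(Z,\lambda)$ of Section A.3.

**Step 1: uniform determinants.** Fix an orthogonal block matrix $Q$. For each $h$ and each $\mathcal I\in\mathcal S_h(Q)$, complete the vectors $v^Q_\omega$ with standard basis vectors so that their determinant at $w_0$ is a nonzero analytic function of $x$.

Choose a compact set $E_h(Q)\subset[0,1]^n$, of probability at least $p_h-\eta$, on which $(w_0,x)\in U_h$ and all these determinants are nonzero. They remain bounded away from zero when $Q$ and $w_0$ are perturbed slightly.

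By compactness of the orthogonal block matrices, there are finitely many reference matrices $Q^\nu$, a ball $\Omega$ with $|\Omega|\le1$, and $\gamma>0$ with the following properties. We have $\Omega\times E_h(Q^\nu)\subset U_h$, and $Z$ is analytic and invertible near $\overline\Omega$. Moreover, every orthogonal block matrix $Q$ has a reference $Q^\nu$ such that

$$\big|\det\big(v^Q_\omega(w,x),\ \omega\in\mathcal I;\ \text{the chosen standard vectors}\big)\big|\ge\gamma\tag{7}$$

for all $h$, $\mathcal I\in\mathcal S_h(Q^\nu)$, $w\in\Omega$ and $x\in E_h(Q^\nu)$.

Let $E$ be the union of all the sets $E_h(Q^\nu)$. For $x\in E$, let $\mathcal C_\tau(w,x)$ be the real span of the word gradients of grade at most $\tau$ at that point. Define $\mathcal C_{<\tau}(w,x)$ likewise.

For $\tau<1$, Lemma 1(i) and (7) show that $\mathcal C_\tau(w,x)$ has its generic, maximal dimension throughout $\Omega$. It therefore varies analytically with $w$. Whenever (7) applies, the words of $\mathcal I$ of grade at most $\tau$ give a basis of it.

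**Step 2: a bound on the rate.** Draw $w^1,\dots,w^{N_1}$ uniformly from $G$ and $x^1,\dots,x^{N_2}$ from the source, all independently. The constants $N_1,N_2$ are fixed in Step 3. For $x\in E$, put

$$\Sigma_x=I+\epsilon^{-2}\sum_{k=1}^{N_1}\nabla f(w^k,x)^{\mathsf T}\nabla f(w^k,x),$$

and put $\Sigma_x=I$ elsewhere. Let $\ell(x)=\tfrac12\log\det\Sigma_x$, so that $0\le\ell\le nB+C$. We claim that, for every choice of the $w^k$,

$$\mathbb E\,\ell(X)\le I(X;M)+\eta nB+C.\tag{8}$$

Consider $\Xi(x)=\big(x,\epsilon^{-1}f(w^1,x),\dots,\epsilon^{-1}f(w^{N_1},x)\big)$. By the definition of $G$, $\|\Xi\|_q^2\le n+N_1$.

Let $\mathcal A$ be the event that the source density at $X$ is at most $\beta$ and $|\Xi(X)-\mathbb E[\Xi(X)\mid M]|\le\beta$. For a large constant $\beta$, it has probability at least $1-\eta$.

On $E$, the quantity $2^{\ell(x)}$ is the volume element of $\Xi$. Lemma 3, applied to each branch, shows that $2^{\ell\mathbf 1_{\mathcal A}}$ has expectation at most $C$ under the product of the marginals of $X$ and $M$. The Donsker–Varadhan inequality gives $I(X;M)\ge\mathbb E[\ell\mathbf 1_{\mathcal A}]-\log C$, which proves (8).

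**Step 3: good samples.** Choose $N_2$ so large that, with probability at least $1-\eta$, every $E_h(Q^\nu)$ contains at least $(p_h-2\eta)N_2$ of the sampled inputs.

Write $\|v\|_x=|v\Sigma_x^{-1/2}|$, so that $\|v\|_x\le|v|$. Fix $x\in E$, draw a further independent $w$ uniformly from $G$, and put $A=\epsilon^{-2}\nabla f(w,x)^{\mathsf T}\nabla f(w,x)$. Exchangeability of $w,w^1,\dots,w^{N_1}$ gives

$$\mathbb E\operatorname{tr}\big(A(\Sigma_x+A)^{-1}\big)\le n/N_1 .$$

If this trace is at most $1/2$, then $A\preceq\Sigma_x$, and hence

$$\|\nabla f_j(w,x)\|_x\le\epsilon\qquad\text{for all }j.\tag{9}$$

So (9) fails with probability at most $2n/N_1$.

Take $N_1\ge4nN_2/\eta$. By a union bound and Markov's inequality, with probability at least $1-\eta$ there is $G'\subseteq G$ with $|G'|\ge|G|/2$ on which (9) holds for all sampled inputs in $E$.

Both events of this step hold with probability at least $1-2\eta$. Fix samples for which they do.

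**Step 4: extracting precisions.** For each sampled input $x\in E$ and each grade $\tau<1$, let $\Pi_\tau(w,x)$ be the orthogonal projector onto $\mathcal C_\tau(w,x)\Sigma_x^{-1/2}$. Let $\Theta(w)$ list $\epsilon^{-\eta}w$ and the entries of all these projectors.

Treating $\epsilon^{-\eta}$, the sampled inputs and the matrices $\Sigma_x$ as parameters, these maps form a definable family. Their images lie in cubes of side $C\epsilon^{-\eta}$. Define a quadratic form on $\mathbb R^P$ by

$$\Gamma_w(u)=C_1\Big|\sum_iu_iZ_i\Theta(w)\Big|^2,$$

where the constant $C_1\ge1$ ensures $\Gamma_w(u)\ge\epsilon^{-2\eta}|u|^2$. Lemma 3 gives $\int_\Omega(\det\Gamma_w)^{1/2}\le C\epsilon^{-\eta P}$. We can therefore fix $w\in G'$ with

$$\tfrac12\log\det\Gamma_w\le\log(1/|G|)+\eta PB+C.\tag{10}$$

On each block, form the quotient of $\Gamma_w$ by minimising over the coordinates of smaller precision, with those of larger precision set to zero. These quotient forms are successive Schur complements, so their determinants multiply to $\det\Gamma_w$. Each is at least $\epsilon^{-2\eta}|u|^2$.

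Let the rows of an orthogonal block matrix $Q$ be their eigenvectors, and write the eigenvalues as $\epsilon^{-2\lambda'_i}$. Then $\lambda_i'\ge\eta$, and $|\lambda'|B$ equals the left side of (10).

**Step 5: bounding the words.** We claim that, for each sampled input $x\in E$ and each word with $\lambda(\omega)\le1$,

$$\operatorname{dist}_x\big(v^Q_\omega(w,x),\ \mathcal C_{<\lambda(\omega)}(w,x)\big)\le\epsilon^{1-\lambda'(\omega)},\tag{11}$$

where the distance is measured in $\|\cdot\|_x$. For length zero this is (9).

For the induction, multiply all gradients by $\Sigma_x^{-1/2}$, which is constant as the parameters vary, and retain the same notation. Let $v=v^Q_\omega$ have grade $\tau$, and prefix a letter $i$ with $\tau+\lambda_i\le1$.

Write $v=v'+v''$, where $v'$ is the orthogonal projection onto $\mathcal C_{<\tau}$. Both terms are smooth functions of the parameters, and $v''=v''\Pi_\tau$.

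By the definition of the quotient form, we can add to $(QZ)_i$ a constant combination of fields of smaller precision to obtain a field $Y$ with $\|Y\Pi_\tau\|\le\epsilon^{-\lambda_i'}$ at $w$.

A smooth section of $\mathcal C_\tau$ or $\mathcal C_{<\tau}$ is locally a combination of word gradients with smooth coefficients. Differentiating it along $Z_k$ raises grades by at most $\lambda_k$. Therefore, modulo $\mathcal C_{<\tau+\lambda_i}$,

$$(QZ)_iv\ \equiv\ Yv\ \equiv\ Yv''\ =\ v''(Y\Pi_\tau)+(Yv'')\Pi_\tau\ \equiv\ v''(Y\Pi_\tau).$$

The last step uses $\lambda_i>0$. The final vector has norm at most $\epsilon^{-\lambda'_i}|v''|$, which proves (11).

**Step 6: conclusion.** Let $Q^\nu$ be the reference for $Q$. For each $h$, choose $\mathcal I_h\in\mathcal S_h(Q^\nu)$ maximising

$$\tilde r_h=\sum_{\omega\in\mathcal I_h}\big(1-\lambda'(\omega)\big)\le n .$$

Take a sampled input $x\in E_h(Q^\nu)$. Order the rows in (7) by grade, with the standard vectors last, and apply Gram–Schmidt in $\|\cdot\|_x$.

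The rows preceding a word $\omega$ span a space containing $\mathcal C_{<\lambda(\omega)}$, and the standard vectors have norm at most one. By (11), $\gamma\,2^{-\ell(x)}\le\epsilon^{\tilde r_h}$. That is, $\ell(x)\ge\tilde r_hB-C$.

Now use $\ell\ge0$, the sample counts of Step 3, Lemma 2 at $(Q^\nu,\lambda')$, and (10):

$$\frac1{N_2}\sum_j\ell(x^j)\ \ge\ B\sum_hp_h\tilde r_h-2Hn\eta B-C\ \ge\ y,$$

where

$$y=\kappa B-\mu\log(1/|G|)-(\mu P+2Hn)\eta B-C .$$

This holds with probability at least $1-2\eta$. The left side is always nonnegative and $y\le nB$, so its expectation is at least $y-2\eta nB$. Comparison with (8) proves the lemma. ∎

*Proof of Theorem 1(a).* Fix a device, and let $\Omega$ be as in Lemma 4. Consider the strings $a$ whose encoders satisfy

$$I(X;M)+\mu|a|\le\big(\kappa-(c_0+1)\eta\big)B .$$

They have length at most $nB/\mu$. By Lemma 4, each achieves distortion $4^{-B}$ on a subset of $\Omega$ of measure at most $C2^{-|a|-\eta B/\mu}$. The union of these subsets has measure at most

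$$C(1+nB/\mu)\,2^{-\eta B/\mu},$$

which is summable in $B$. By Borel–Cantelli, for almost every $w\in\Omega$ and every $s\ge0$,

$$\liminf_{B\to\infty}\frac{R_{\mathcal E}(4^{-B},sB;w)}B\ \ge\ \min_{s'\ge0}\big(\rho(s';w)+\mu s'\big)-\mu s-(c_0+n+1)\eta .$$

Countably many such balls cover the regular points. Let $\eta\to0$ along a sequence, and take the supremum over rational $\mu>0$. Since $\rho$ is continuous, convex and non-increasing, that supremum is $\rho(s;w)$. ∎

### A.5 The Corollaries and the Linear Layer

*Corollary 1.1.* At a regular point, $k(w)=\sum_hp_h(w)\dim\mathcal J^h$. Every $\mathcal C_\tau$ contains $\mathcal J^h$, so $\rho\ge k$.

If a design attains equality, each $Z_i$ with $\lambda_i<1$ preserves $\mathcal J^h$ whenever $p_h>0$. Its size is therefore at least the stated threshold. Conversely, give precision $0$ to a basis of the preserving fields and precision $1$ to a complement. ∎

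*Corollary 1.2.* Use the coordinate frame with all precisions $s/P$. There are at most $m\binom{P+k-1}{k}$ distinct derivatives of order $k$. ∎

*Corollary 1.3.* The chain rule gives $\mathcal J^h_T\subseteq\mathcal J^h_Y$, so Lemma 1(ii) gives the inequality. Equal expected ranks force these spaces to coincide whenever $p_h>0$, and then all designs have equal rates. Unequal expected ranks separate the curves at $s=P$, by Corollary 1.1. ∎

*Equation (4).* The fields of precision at most $\tau$ span a space of matrices whose rows all lie in $\mathcal C_\tau$. Hence $m\dim\mathcal C_\tau\ge mn-\#\{i:\lambda_i>\tau\}$, and integration gives $\rho(s)\ge n-s/m$.

The fields preserving the row space are the matrices $AW$, which form a space of dimension $m^2$. Corollary 1.1, convexity and $\rho(0)\le n$ give the rest. ∎

### A.6 Theorem 2

We first note a simple fact. Suppose that smooth functions $\psi_1,\dots,\psi_L$ on $\mathbb R^d$ are linearly independent modulo constants, and $N\ge L$. Then the functions $\sum_t\psi_l(x_t)$ have independent gradients at some input. Indeed, the vectors $(\partial_i\psi_l(\xi))_l$ span $\mathbb R^L$ as $i$ and $\xi$ vary, and we can realise a basis using one patch for each vector.

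*Part (a).* The parameter derivatives of one patch's contribution are

$$\xi^\alpha\sigma^{(k)}(u_j\cdot\xi+b_j),\qquad|\alpha|\le k .$$

For almost every $w$, they are linearly independent modulo constants. To see this, continue a linear relation meromorphically to $\mathbb C^d$. Each channel has infinitely many parallel polar hyperplanes, and different channels have different ones.

In a given channel, consider the highest derivative of $\sigma$ that occurs. Its pole cannot be cancelled by the other terms, so its polynomial coefficient vanishes on all those hyperplanes and is zero.

By the fact above, the $c\binom{d+K+1}{K}$ derivatives of order at most $K$, each taken in the parameters of its own channel, have independent gradients.

For the upper bound, use the coordinate frame with precisions $s/P$. There are $c\binom{d+k}{k}$ distinct nonzero derivatives of order $k$, and words of length above $K$ have grade at least one.

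For the lower bound, take any design of size at most $s$. Laplace expansion of $\det Z$ partitions its fields into $c$ groups of $d+1$, such that the $j$-th group restricts to a basis on $(u_j,b_j)$.

Fix $K'\le K$, and apply to $f_j$ all non-decreasing words of length at most $K'$ in its group. They are related to its partial derivatives by an invertible block-triangular matrix, so all these words together are independent. Among words of length $k$, each field of the group occurs $k/(d+1)$ times on average. The rate is therefore at least

$$\sum_{k=0}^{K'}\binom{d+k}{k}\Big(c-\frac{ks}{d+1}\Big).$$

Taking $K'=\min\{K,\lfloor P/s\rfloor\}$ matches the upper bound.

A split of size below $P$ has a field $Z_i$ of precision zero, and this field acts nontrivially on some channel $j$. The functions $Z_i^kf_j$, $0\le k<N$, come from patch functions with nonzero leading derivatives of distinct orders. They have independent gradients, so the split has rate at least $N$. In a convex combination of size $s$, such splits have total weight at least $1-s/P$.

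*Part (b).* Put $\Psi=\log\sum_te^{w\cdot x_t}$, so that $f_j=\partial\Psi/\partial w_j$. For $w\ne0$, the functions $\xi^\alpha e^{w\cdot\xi}$ are linearly independent modulo constants. Hence the parameter derivatives of $e^\Psi$ of order at most $K+1$ have independent gradients. By triangularity, so do those of $\Psi$.

The coordinate frame with precisions $s/d$ gives the upper bound, since $\Psi$ has $\binom{d+k}{k+1}$ derivatives of order $k+1$.

For any design of size at most $s$, number the fields so that $\lambda_1\le\dots\le\lambda_d$. The functions

$$Z_{i_1}\cdots Z_{i_{k+1}}\Psi,\qquad i_1\le\dots\le i_{k+1},\quad0\le k\le K,$$

have independent gradients. Since $Z_i\Psi$ is an $\mathbb F$-combination of the $f_j$, each gradient lies in $\mathcal C_\tau$ with

$$\tau=\lambda_{i_1}+\dots+\lambda_{i_k}\le\tfrac{k}{k+1}\big(\lambda_{i_1}+\dots+\lambda_{i_{k+1}}\big).$$

For fixed $k$, the average of this bound is at most $ks/d$. Retaining the orders $k\le\min\{K,\lfloor d/s\rfloor\}$ and applying Lemma 1(i) gives the matching lower bound. ∎
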